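\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\Ul}{\mathscr{U}_{loc}}
\newcommand{\hA}{\widehat A}
\newcommand{\hQ}{\widehat Q}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Necessary and Sufficient Conditions for Overtaking Optimality\\
in Linear Quadratic Problems with Constant Coefficients}
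\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the infinite horizon linear quadratic problem in finite dimensions, with
constant matrices and a positive definite control weight. The system need not be
stabilizable or detectable, and the nonhomogeneous term and the linear weights are
only locally (square) integrable. When the quadratic part of the cost is
nonnegative, we give an explicit necessary and sufficient condition for overtaking
optimality, both among locally square integrable and among square integrable
controls. In the first class, existence is then equivalent to the convergence of the
finite horizon optimal controls to a control with bounded regret. For indefinite
weights, we obtain a necessary and sufficient condition in the locally square
integrable class. We also obtain one for square integrable controls with values in
a closed convex set, provided that the controllable part of the system is stable,
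the cost is uniformly convex, and an adjoint integral converges. These criteria
sharpen the existence and non-existence results of Huang, Yong and Zhou for
overtaking optimal controls, and correct several of them.
\end{abstract}

{\bf Keywords.} linear quadratic problem, overtaking optimal control,
transversality condition, Riccati equation.

\medskip

{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49J15, 49K15, 93B05

\section{Introduction}

When the cost accumulated over an infinite horizon diverges, controls can still be
ranked by comparing their costs over long finite intervals. This {\it overtaking
criterion} goes back to von Weizs\"acker \cite{Weizsacker} and Gale \cite{Gale};
see also Brock--Haurie \cite{BH} and the monograph \cite{CHL}. Halkin \cite{Halkin}
showed that the maximum principle survives on an infinite horizon, whereas the usual
transversality condition may not. Various substitutes, some necessary and some
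sufficient, are known; see \cite{AK,Belyakov,Khlopin}. Our purpose is to find the
exact condition for linear quadratic (LQ) problems. Consider the state equation
\begin{equation}\label{state}
\dot X(s)=AX(s)+Bu(s)+b(s),\quad s\ge t,\qquad X(t)=x,
\end{equation}
and the costs
\begin{equation}\label{cost}
J_T(u)=\int_t^T\Big(\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran
+2\lan q,X\ran+2\lan\rho,u\ran\Big)ds,\qquad T>t.
\end{equation}
Here $X(s)\in\R^n$ and $u(s)\in\R^m$, all matrices are constant, and $Q,R$ are
symmetric. Throughout the paper,
\[
R>0,\qquad b,q\in L^1_{loc}([0,\infty);\R^n),\qquad
\rho\in L^2_{loc}([0,\infty);\R^m).
\]
The two basic classes of controls are
$\Ul=L^2_{loc}([t,\infty);\R^m)$ and $\sU_0=L^2(t,\infty;\R^m)$.

\medskip

{\bf Problem (LQ).} Given $(t,x)$ and a class $\sU\subseteq\Ul$, find
$\bar u\in\sU$ such that
\begin{equation}\label{OO}
\liminf_{T\to\infty}\big[J_T(u)-J_T(\bar u)\big]\ge0,\qquad\forall u\in\sU.
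\end{equation}

Such a control is called {\it overtaking optimal} over $\sU$. It is {\it weakly
overtaking optimal} if \eqref{OO} holds with $\limsup$ in place of $\liminf$. By
the {\it standard condition} we mean
\begin{equation}\label{QSR}
\hQ:=Q-S^\top R^{-1}S\ge0.
\end{equation}

For tracking problems, existence was proved by Artstein--Leizarowitz \cite{AL} for
periodic signals and by Leizarowitz \cite{Leizarowitz} for bounded nonperiodic
signals; see also Tan--Rugh \cite{TR}, and Breiten--Pfeiffer \cite{BP} for constant
data in Hilbert spaces. Signals generated by a linear exosystem were treated in
\cite{Bernhard,BA}. For unbounded signals, \cite{Bernhard} uses a different notion,
the {\it agreeable plans} of Hammond--Mirrlees \cite{HM}, which approximate finite
horizon optimal controls.

The closest work is that of Huang, Yong and Zhou \cite{HYZ}, who posed Problem (LQ)
without stabilizability and without global conditions on $b,q,\rho$. (All references
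to that paper are to its arXiv version of August 2020.) Their Theorem 3.2 gives
existence when the data of the controllable subsystem are integrable. Their Section
5 lists conditions for non-existence over $\sU_0$, and their Theorem 6.1 is a
sufficient condition over convex sets. These results do not decide, for given data,
whether an overtaking optimal control exists. Our contributions are as follows.

\medskip

(i) Assume \eqref{QSR}. A control in $\Ul$ or $\sU_0$ is overtaking optimal over
that class if and only if it satisfies the maximum principle with a costate that is
bounded, decays at the rates $T^{-j-1/2}$ along the Jordan chains of the unobservable
imaginary modes, and asymptotically annihilates the unobservable unstable motions
(Theorem \ref{main}). The class enters only through the meaning of ``unobservable''.

\medskip

(ii) Assume \eqref{QSR}. An overtaking optimal control over $\Ul$ exists if and only
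if the finite horizon optimal controls converge to a control whose excess cost stays
bounded. This gives a test and a formula in terms of the data (Theorem \ref{finite}).

\medskip

(iii) For arbitrary $Q$ and $S$, we give a necessary and sufficient condition over
$\Ul$ (Theorem \ref{indef}). Here the equivalence in (ii) can fail, and optimality
can depend on the precise times at which the costate is not small.

\medskip

(iv) Suppose that $A$ is stable on the controllable subspace, the cost is uniformly
convex, and the integral \eqref{eta} converges. We give a necessary and sufficient
condition for existence among square integrable controls with values in a closed
convex set containing $0$ (Theorem \ref{convex}).

\medskip

That a bounded supporting price, together with strict convexity, leads to overtaking
optimality is a classical idea \cite{BH,CHL}. To our knowledge, the necessity of the
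conditions above and their exact form in the degenerate, indefinite and constrained
cases are new. They also show that some statements of \cite{HYZ} must be amended.
Its Theorem 3.2 does not hold under \eqref{QSR} and integrability alone (Example
\ref{integrator}). Its Theorems 5.2, 5.4, 6.1 and Corollary 5.3 fail as stated
(Examples \ref{ex5} and \ref{ex6}).

Section 2 collects the facts about extremals that we need. Sections 3--6 contain
the results (i)--(iv), in this order, with examples. Section 7 records what is not
covered.

\section{Preliminary Results}

The pair $(t,x)$ is fixed. The letter $c$ denotes positive constants that do not
depend on the horizon, and $\|\cdot\|$ is the norm of $\sU_0$. Let $\HH_0$ be the
controllable subspace of $[A,B]$, and let $\Pi$ be the orthogonal projection onto
it. For a {\it variation} $v\in\Ul$, let $\xi=\xi^v$ solve
\[
\dot\xi=A\xi+Bv,\qquad\xi(t)=0.
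\]
For each $T>t$, the vector $\xi^v(T)$ ranges over $\HH_0$. Put
\begin{equation}\label{E}
E_T(v)=\int_t^T\Big(\lan Q\xi,\xi\ran+2\lan S\xi,v\ran+\lan Rv,v\ran\Big)ds,
\end{equation}
and write $E_T(v,v')$ for the associated symmetric bilinear form.

For a fixed matrix $\Theta$, the substitution $v=\Theta\xi+z$ is a bijection of
$\Ul$, and $[A+B\Theta,B]$ is controllable on $\HH_0$. Hence, on any interval $I$ of
length between $1$ and $2$, one can steer any $y_0\in\HH_0$ to any $y_1\in\HH_0$ with
\begin{equation}\label{steer}
\int_I\big(|\xi|^2+|z|^2\big)ds\le c\big(|y_0|^2+|y_1|^2\big).
\end{equation}

\begin{definition}
A control $u\in\Ul$ with state $X$ is an {\it extremal} if there is a locally
absolutely continuous function $p:[t,\infty)\to\HH_0$, its {\it costate}, such that
\begin{equation}\label{PMP}
\dot p=-\Pi\big(A^\top p+QX+S^\top u+q\big),\qquad
B^\top p+SX+Ru+\rho=0\qquad\hbox{a.e.}
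\end{equation}
\end{definition}

Set
\[
\hA=A-BR^{-1}S,\quad G=BR^{-1}B^\top,\quad
\widehat b=b-BR^{-1}\rho,\quad\widehat q=q-S^\top R^{-1}\rho.
\]
The extremals are the controls $u=-R^{-1}(B^\top p+SX+\rho)$, where
\begin{equation}\label{Ham}
\dot X=\hA X-Gp+\widehat b,\qquad
\dot p=-\Pi\big(\hA^\top p+\hQ X+\widehat q\big),\qquad X(t)=x,\quad p(t)\in\HH_0.
\end{equation}
The following lemma is the LQ form of Halkin's maximum principle.

\begin{lemma}\label{basic}
{\rm(i)} If $\bar u$ is an extremal with costate $p$, then
\begin{equation}\label{key}
J_T(\bar u+v)-J_T(\bar u)=E_T(v)-2\lan p(T),\xi^v(T)\ran,\qquad v\in\Ul,\ T>t.
\end{equation}
In particular, $p|_{[t,T]}$ is determined by $\bar u|_{[t,T]}$.

{\rm(ii)} Let $\bar u$ be overtaking optimal over $\sU=\Ul$ or $\sU=\sU_0$. Then
$\bar u$ is an extremal. Moreover, if $v\in\sU$, $T_k\to\infty$ and $E_{T_k}(v)$ is
bounded, then $\lan p(T_k),\xi^v(T_k)\ran\to0$.
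\end{lemma}

\begin{proof}
For any control $\bar u$ with state $\bar X$, we have
$J_T(\bar u+v)-J_T(\bar u)=E_T(v)+2L_T(v)$, where
\[
L_T(v)=\int_t^T\Big(\lan Q\bar X+S^\top\bar u+q,\xi\ran
+\lan S\bar X+R\bar u+\rho,v\ran\Big)ds.
\]
If an $\HH_0$-valued $p$ solves the first equation of \eqref{PMP}, differentiating
$\lan p,\xi\ran$ gives
\begin{equation}\label{parts}
L_T(v)=-\lan p(T),\xi(T)\ran+\int_t^T\lan B^\top p+S\bar X+R\bar u+\rho,v\ran ds.
\end{equation}
This proves (i).

For (ii), fix $T_1>t$. Suppose that $v$ vanishes after $T_1$ and $\xi^v(T_1)=0$.
Then $E_T(v)$ and $L_T(v)$ are constant for $T\ge T_1$. Thus
$\mu^2E_{T_1}(v)+2\mu L_{T_1}(v)\ge0$ for all $\mu\in\R$, and $L_{T_1}(v)=0$.
Consequently $L_{T_1}(v)=-\lan p_1,\xi^v(T_1)\ran$ for some $p_1\in\HH_0$ and all
$v$. Solve the first equation of \eqref{PMP} with $p(T_1)=p_1$. By \eqref{parts},
the second equation holds on $[t,T_1]$. By the uniqueness argument in (i), the
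functions obtained for different $T_1$ agree. Hence $\bar u$ is an extremal.

Finally, let $|E_{T_k}(v)|\le C$. Applying \eqref{OO} and \eqref{key} to $\pm\mu v$
gives $\limsup_k|\lan p(T_k),\xi^v(T_k)\ran|\le C\mu/2$ for every $\mu>0$.
\end{proof}

\section{The Standard Case}

In this section \eqref{QSR} is assumed. To treat both classes at once, let
\begin{equation}\label{cases}
(\sU,M)=(\Ul,\hQ)\qquad\hbox{or}\qquad(\sU,M)=(\sU_0,Q).
\end{equation}
Note that $Q\ge\hQ\ge0$. Define the {\it unobservable subspace}
\[
\K=\big\{\zeta\in\HH_0\bigm|M\hA^j\zeta=0,\ j\ge0\big\}.
\]
It is the largest $\hA$-invariant subspace of $\HH_0\cap\ker M$. Let $\K(\lambda)$
be the generalized eigenspace of $\hA$ for $\lambda$ in the complexification of
$\K$. We extend $\lan\cdot\,,\cdot\ran$ bilinearly to complex vectors. Here is our
main result.

\begin{theorem}\label{main}
Let \eqref{QSR} hold and let $(\sU,M)$ be as in \eqref{cases}. A control
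$\bar u\in\sU$ is overtaking optimal over $\sU$ if and only if it is an extremal
whose costate has the following properties as $T\to\infty$:
\begin{itemize}
\item[\rm(T1)] $p(T)$ is bounded;
\item[\rm(T2)] $\lan p(T),(\hA-\lambda I)^j\zeta\ran=O(T^{-j-1/2})$ whenever
$\re\lambda=0$, $\zeta\in\K(\lambda)$ and $j\ge0$;
\item[\rm(T3)] $\lan p(T),e^{\hA T}\zeta\ran\to0$ whenever $\re\lambda>0$ and
$\zeta\in\K(\lambda)$.
\end{itemize}
In this case,
\begin{equation}\label{gap}
\lim_{T\to\infty}\big[J_T(u)-J_T(\bar u)\big]=\lim_{T\to\infty}E_T(u-\bar u)
\in(0,\infty],\qquad\forall u\in\sU\setminus\{\bar u\},
\end{equation}
so no other control is even weakly overtaking optimal over $\sU$.
\end{theorem}

The proof rests on a two-sided estimate for the last term of \eqref{key}. Write
$z=v+R^{-1}S\xi$, so that $\dot\xi=\hA\xi+Bz$, and define the {\it energy}
\[
E^M_T(v)=\int_t^T\Big(\lan Rz,z\ran+\lan M\xi,\xi\ran\Big)ds,\qquad t<T\le\infty.
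\]
Then $E_T^{\hQ}=E_T$ and $E_T^Q(v)=E_T(v)+\int_t^T\lan R(z-v),z-v\ran ds$. Hence
\begin{equation}\label{compare}
E_T(v)\le E^Q_T(v)\le3E_T(v)+2\int_t^T\lan Rv,v\ran ds,\qquad
\int_t^T\lan Rv,v\ran ds\le2E_T^Q(v).
\end{equation}
Let $\sV=\{v\in\Ul\mid E^M_\infty(v)<\infty\}$, with norm $(E^M_\infty)^{1/2}$. This
is a Hilbert space, because convergence of $z$ in $L^2$ implies locally uniform
convergence of $\xi$. By \eqref{compare}, $\sV\subseteq\sU$ in both cases. With
$\Pi_\K$ the orthogonal projection onto $\K$, put
\[
\nu_T(\psi)^2=|\psi|^2+\int_0^{T-t}\big|\Pi_\K e^{\hA^\top r}\psi\big|^2dr,
\qquad\psi\in\HH_0.
\]

\begin{lemma}\label{energy}
There is $c>0$ such that {\rm(i)} and {\rm(ii)} hold for all $T\ge t+1$ and
$\psi\in\HH_0$.

{\rm(i)} $|\lan\psi,\xi^v(T)\ran|\le c\,\nu_T(\psi)E_T^M(v)^{1/2}$ for every
$v\in\Ul$.

{\rm(ii)} The functional $v\mapsto\lan\psi,\xi^v(T)\ran$ on $\sV$ has norm at least
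$\nu_T(\psi)/c$.

{\rm(iii)} The set of $v\in\sV$ such that $\xi^v(s)=e^{\hA s}\zeta$ for some
$\zeta\in\K$ and all large $s$ is dense in $\sV$.
\end{lemma}

\begin{proof}
(i) Let $\xi_1=\Pi_\K\xi$ and $\xi_2=\xi-\xi_1$. On $\HH_0\ominus\K$ put
$A_2=(I-\Pi_\K)\hA$. If $V\subseteq\ker M$ is an $A_2$-invariant subspace, then
$V\oplus\K$ is $\hA$-invariant, so $V=\{0\}$. Thus $(M^{1/2},A_2)$ is observable,
and $A_2-LM^{1/2}$ is stable for some $L$. Since $M^{1/2}\xi_2=M^{1/2}\xi$,
\[
\dot\xi_2=(A_2-LM^{1/2})\xi_2+LM^{1/2}\xi+(I-\Pi_\K)Bz.
\]
Young's inequality gives
\begin{equation}\label{xi2}
|\xi_2(T)|^2+\int_t^T|\xi_2|^2ds\le cE_T^M(v).
\end{equation}
Also $\xi_2(T)\to0$ if $v\in\sV$, since the forcing term is then in $L^2$. Next,
$\dot\xi_1=\hA\xi_1+f$ with $f=\Pi_\K(\hA\xi_2+Bz)$, and
$\int_t^T|f|^2ds\le cE_T^M(v)$ by \eqref{xi2}. Now apply the Cauchy--Schwarz
inequality to
\[
\lan\psi,\xi(T)\ran=\lan\psi,\xi_2(T)\ran
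+\int_t^T\lan\Pi_\K e^{\hA^\top(T-s)}\psi,f(s)\ran ds.
\]

(ii) Steer $0$ to $\psi$ on $[T-1,T]$ and back to $0$ on $[T,T+1]$, with $z=0$
elsewhere. By \eqref{steer}, the norm of the functional is at least $|\psi|/c$.

For the integral term, put $f(s)=\Pi_\K e^{\hA^\top(T-s)}\psi$. Divide $[t,T]$ into
intervals $I_j=[a_{j-1},a_j]$ of length between $1$ and $2$, and let
\[
y_j=\int_{I_j}e^{\hA(a_j-s)}f(s)ds\in\K.
\]
Let $v_j$ steer $0$ to $y_j$ on $I_j$ as in \eqref{steer}, with $z=0$ outside $I_j$.
Its state is $0$ before $I_j$ and stays in $\K$ after $I_j$. Hence both $z$ and
$M^{1/2}\xi$ vanish outside $I_j$, and the $v_j$ are orthogonal in $\sV$. Their sum
$v$ satisfies $\xi^v(T)=\int_t^Te^{\hA(T-s)}f(s)ds$. Therefore
\[
\lan\psi,\xi^v(T)\ran=\int_t^T|f|^2ds,\qquad
E^M_\infty(v)\le c\sum_j|y_j|^2\le c\int_t^T|f|^2ds.
\]
The two lower bounds together prove (ii).

(iii) Let $v\in\sV$ and $a>t$. Define $v^a$ to be $v$ on $[t,a]$. On $[a,a+1]$ use
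the input $z$ that steers $\xi_2(a)$ to $0$ as in \eqref{steer}, and afterwards use
$z=0$. By superposition, the state equals $e^{\hA(s-a)}\xi_1(a)$ for $s\ge a+1$,
and the energy spent after time $a$ is at most $c|\xi_2(a)|^2$. Thus
\[
E^M_\infty(v-v^a)\le2\big[E^M_\infty(v)-E^M_a(v)\big]+c|\xi_2(a)|^2\to0
\qquad\hbox{as }a\to\infty.\qedhere
\]
\end{proof}

\begin{lemma}\label{jordan}
A continuous function $p:[t,\infty)\to\HH_0$ satisfies {\rm(T1)--(T3)} if and only if
\begin{equation}\label{trans}
\sup_{T\ge t+1}\nu_T(p(T))<\infty\qquad\hbox{and}\qquad
\lim_{T\to\infty}\lan p(T),e^{\hA T}\zeta\ran=0\quad\forall\zeta\in\K.
\end{equation}
\end{lemma}

\begin{proof}
Both sets of conditions contain (T1), so assume it. Then \eqref{trans} says that for
every $\lambda$ and $\zeta\in\K(\lambda)$, we have $\lan p(T),e^{\hA T}\zeta\ran\to0$
and
\[
I_\zeta(T)=\int_0^{T-t}|\lan p(T),e^{\hA r}\zeta\ran|^2dr
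\]
is bounded. If $\re\lambda<0$, both requirements follow from (T1).

Let $\re\lambda=0$. Put $\tau=T-t$ and $a_j=\lan p(T),(\hA-\lambda I)^j\zeta\ran$.
Then
\[
I_\zeta(T)=\tau\int_0^1\Big|\sum_{j<n}\frac{a_j\tau^j}{j!}\sigma^j\Big|^2d\sigma.
\]
By the equivalence of norms on polynomials of degree less than $n$, this is
comparable to $\sum_j\tau^{2j+1}|a_j|^2$. So its boundedness is exactly (T2).
Moreover, (T2) gives $\lan p(T),e^{\hA T}\zeta\ran=O(T^{-1/2})$.

Let $\re\lambda>0$. The limit requirement is (T3). It implies that the functionals
$\zeta\mapsto\lan p(T),e^{\hA T}\zeta\ran$ on $\K(\lambda)$ are uniformly bounded.
Hence $|\lan p(T),e^{\hA r}\zeta\ran|\le c|e^{-\hA(T-r)}\zeta|$, and $I_\zeta$ is
bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\bar u$ be overtaking optimal. By Lemma \ref{basic}, it is an extremal, and
$\ell_T(v):=\lan p(T),\xi^v(T)\ran\to0$ for every $v\in\sV$. The functionals $\ell_T$
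are continuous on $\sV$ by Lemma \ref{energy}(i). They are pointwise bounded for
$T\ge t+1$, since $\ell_T(v)$ is continuous in $T$. The uniform boundedness principle
and Lemma \ref{energy}(ii) give the first condition in \eqref{trans}. Given
$\zeta\in\K$, steer $0$ to $e^{\hA(t+1)}\zeta$ on $[t,t+1]$ and then take $z=0$. This
variation lies in $\sV$, and gives the second condition.

Conversely, let $\bar u\in\sU$ be an extremal satisfying \eqref{trans}. By Lemma
\ref{energy}(i),
\begin{equation}\label{bound}
|\ell_T(v)|\le cE^M_T(v)^{1/2},\qquad v\in\Ul,\ T\ge t+1.
\end{equation}
By \eqref{trans}, $\ell_T\to0$ on the dense set of Lemma \ref{energy}(iii), and hence
on all of $\sV$. So \eqref{key} gives the equality in \eqref{gap} when
$v=u-\bar u\in\sV$. If $v\in\sU\setminus\sV$, then $E_T(v)\to\infty$ and
$E_T^M(v)\le3E_T(v)+O(1)$; for $\sU=\sU_0$ this follows from \eqref{compare}. By
\eqref{key} and \eqref{bound}, both limits in \eqref{gap} are then $+\infty$.
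Finally, $E_\infty(v)=0$ forces $z=0$, hence $\xi=0$ and $v=0$.
\end{proof}

\begin{corollary}\label{detect}
Let \eqref{QSR} hold and let $(\hQ^{1/2},\hA)$ be detectable on $\HH_0$. An
overtaking optimal control over $\Ul$ exists if and only if \eqref{Ham} has a solution
with $p$ bounded. One over $\sU_0$ exists if and only if, in addition, the
corresponding control is square integrable.
\end{corollary}

\begin{proof}
Since $\ker Q\subseteq\ker\hQ$, conditions (T2) and (T3) are void in both cases.
\end{proof}

Let us see how the familiar sufficient conditions follow. The function
$X^\perp=(I-\Pi)X$ does not depend on the control, and the controllable subsystem has
the data
\begin{equation}\label{reduced}
b_\Pi=\Pi(b+AX^\perp),\qquad q_\Pi=\Pi(q+QX^\perp),\qquad\rho_\Pi=\rho+SX^\perp.
\end{equation}
In the detectable case, let $P$ be the stabilizing solution of the algebraic Riccati
equation on $\HH_0$. The substitution $p=P\Pi X+\varphi$ turns \eqref{Ham} into a
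stable backward equation for $\varphi$ and a stable forward equation for $\Pi X$. So
bounded data \eqref{reduced} give a bounded costate. If $b_\Pi,q_\Pi\in L^1$ and
$\rho_\Pi\in L^2$, as in \cite[Theorem 3.2]{HYZ}, they give a bounded costate and a
square integrable control. The first example below shows that neither hypothesis is
necessary. The second shows that neither is sufficient without detectability.

\begin{example}
Let $\dot X_1=\alpha X_1+u$ and $\dot X_2=\lambda X_2$, with running cost
$(X_1-X_2)^2+u^2$. Here $\K=\{0\}$. The extremals are $u=-p$, where
\[
\ddot p-(1+\alpha^2)p=(\lambda-\alpha)X_2,\qquad\dot p(t)+\alpha p(t)=x_2-x_1.
\]
The initial condition can always be met by adding a multiple of
$e^{-\sqrt{1+\alpha^2}\,s}$. Hence an overtaking optimal control over $\Ul$ exists if
and only if $\lambda\le0$ or $(\lambda-\alpha)x_2=0$. Over $\sU_0$, the condition is
$\lambda<0$ or $(\lambda-\alpha)x_2=0$. For $\lambda=\alpha>0$ and $x_2\ne0$,
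existence holds although $q_\Pi$ grows exponentially.
\end{example}

\begin{example}\label{integrator}
Consider $\dot X_k=X_{k+1}$ for $k<n$ and $\dot X_n=u$, with running cost
$u^2+2(1+s)^{-\beta}X_1$. Then $\K=\R^n$, $\hA$ is one nilpotent Jordan block, and
\[
\dot p_1=-(1+s)^{-\beta},\qquad\dot p_k=-p_{k-1}\quad(k\ge2),\qquad u=-p_n.
\]
Condition (T2) reads $p_k(T)=O(T^{k-n-1/2})$ for $1\le k\le n$. For $k=1$ it forces
$\beta\ge n+\frac12$. In that range it holds exactly for
$p_k=(1+s)^{k-\beta}/[(\beta-1)\cdots(\beta-k)]$. Thus an overtaking optimal control
exists over $\Ul$ if and only if $\beta\ge n+\frac12$, and over $\sU_0$ if and only
if $\beta>n+\frac12$. For $1<\beta<n+\frac12$ there is none, although the system is
controllable, \eqref{QSR} holds and $q\in L^1$.
\end{example}

\section{Finite Horizon Problems and a Formula for the Control}

We keep \eqref{QSR}, and now identify the one extremal that has to be tested over
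$\Ul$. Let $\Sigma$ and $Y$ solve the forward equations
\begin{equation}\label{filter}
\begin{aligned}
\dot\Sigma&=\hA\Sigma+\Sigma\hA^\top-\Sigma\hQ\Sigma+G,&\Sigma(t)&=0,\\
\dot Y&=(\hA-\Sigma\hQ)Y+\widehat b-\Sigma\widehat q,&Y(t)&=x.
\end{aligned}
\end{equation}
Since $\hQ,G\ge0$, the Riccati equation has a global solution $\Sigma\ge0$
\cite{Kalman}. Solving it on $\HH_0$ and using uniqueness shows that
$\Sigma=\Pi\Sigma\Pi$. Let $\Phi(s,r)$ be the transition matrix of $\hA-\Sigma\hQ$.
It leaves $\HH_0$ invariant.

If $(X,p)$ solves \eqref{Ham}, differentiation shows that $X+\Sigma p=Y$. Hence the
costates are exactly the $\HH_0$-valued solutions of
\[
\dot p=-\Pi\big[(\hA-\Sigma\hQ)^\top p+\hQ Y+\widehat q\,\big],
\]
and the corresponding extremals are
\begin{equation}\label{formula}
u=-R^{-1}\big[B^\top p+S(Y-\Sigma p)+\rho\big].
\end{equation}
The costate that vanishes at time $T$ is
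\begin{equation}\label{pT}
p_T(r)=\int_r^T\Pi\,\Phi(s,r)^\top\big[\hQ Y(s)+\widehat q(s)\big]ds.
\end{equation}
Let $u_T$ be its extremal. By \eqref{key}, $J_T(u_T+v)-J_T(u_T)=E_T(v)$. So $u_T$ is,
on $[t,T]$, the unique minimizer of $J_T$. We call $J_T(u)-J_T(u_T)$ the {\it regret}
of $u$.

\begin{theorem}\label{finite}
Under \eqref{QSR}, the following are equivalent.

{\rm(i)} There is an overtaking optimal control over $\Ul$.

{\rm(ii)} As $T\to\infty$, $u_T$ converges in $L^2_{loc}$ to a control $\bar u$ with
$\sup_{T>t}[J_T(\bar u)-J_T(u_T)]<\infty$.

{\rm(iii)} The limit $p(r)=\lim_{T\to\infty}p_T(r)$ exists for one, hence every,
$r\ge t$, and $\sup_{T>t}\lan\Sigma(T)p(T),p(T)\ran<\infty$.

\noindent In this case the overtaking optimal control is $\bar u$, and it is given by
\eqref{formula} with this $p$.
\end{theorem}

\begin{proof}
Let $\bar u$ be any extremal, with costate $p$, and put $v_T=u_T-\bar u$. Expanding
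$J_T$ at $u_T$ gives $J_T(\bar u+v)-J_T(\bar u)=E_T(v-v_T)-E_T(v_T)$. Compare this
with \eqref{key}, and note that $\xi^{v_T}(T)=\Sigma(T)p(T)$. We obtain
\begin{equation}\label{regret}
\lan p(T),\xi^v(T)\ran=E_T(v_T,v),\qquad
J_T(\bar u)-J_T(u_T)=E_T(v_T)=\lan\Sigma(T)p(T),p(T)\ran.
\end{equation}
By Lemma \ref{basic}(i), the affine map taking $p(t)\in\HH_0$ to its extremal in
$L^2(t,t+1;\R^m)$ is injective. Hence $u_T$ converges in $L^2_{loc}$ if and only if
$p_T(t)$ converges, and the limit is then the extremal with costate $\lim p_T$.
Together with \eqref{regret}, this proves (ii)$\Leftrightarrow$(iii).

We next make an observation. Suppose that $E_T(v_T)\le C$ and $v_T\to v_\infty$ in
$L^2_{loc}$ along some sequence of horizons. Then $E_\infty(v_\infty)\le C$ and,
along this sequence,
\begin{equation}\label{weak}
E_T(v_T,v)\to E_\infty(v_\infty,v)\qquad\hbox{whenever }E_\infty(v)<\infty.
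\end{equation}
Indeed, the integrals over $[t,a]$ converge. The integrand of \eqref{E} is a
nonnegative form, so the integral over $[a,T]$ has modulus at most
$C^{1/2}[E_\infty(v)-E_a(v)]^{1/2}$.

(ii)$\Rightarrow$(i). We have $J_T(\bar u+v)-J_T(\bar u)=E_T(v)-2E_T(v_T,v)$, with
$E_T(v_T)$ bounded and $v_T\to0$. If $E_\infty(v)<\infty$, this tends to
$E_\infty(v)$ by \eqref{weak}. Otherwise it tends to $+\infty$ by the Cauchy--Schwarz
inequality.

(i)$\Rightarrow$(ii). Let $\bar u$ be overtaking optimal. By \eqref{regret} and
\eqref{bound}, $E_T(v_T)\le cE_T(v_T)^{1/2}$ for $T\ge t+1$, so the regret is
bounded. Since $E_{t+1}^{1/2}$ is an equivalent norm on $L^2(t,t+1;\R^m)$, the vectors
$p_T(t)$ are bounded. Thus every sequence of horizons tending to infinity has a
subsequence along which $v_T$ converges in $L^2_{loc}$, say to $v_\infty$. By
\eqref{regret} and \eqref{weak},
$\lan p(T),\xi^{v_\infty}(T)\ran\to E_\infty(v_\infty)<\infty$ along it. Lemma
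\ref{basic}(ii) shows that this limit is $0$. Hence $v_\infty=0$, and $u_T\to\bar u$.
\end{proof}

\section{Indefinite Weights}

We now drop \eqref{QSR} and work over $\Ul$. The following convexity condition will
turn out to be necessary:
\begin{equation}\label{C}
E_T(v)\ge0,\qquad\forall T>t,\ v\in\Ul.
\end{equation}
Since variations take values in $\HH_0$, all matrices in this section are compressed
to $\HH_0$. We use a classical theorem of Willems \cite{Willems}: if $[A,B]$ is
controllable, $R>0$ and \eqref{C} holds, then
\[
PA+A^\top P+Q-(B^\top P+S)^\top R^{-1}(B^\top P+S)=0
\]
has a symmetric solution $P=-N\le0$ such that $F=A-BR^{-1}(S-B^\top N)$ has no
eigenvalue with negative real part. In this section put $z=v+R^{-1}(S-B^\top N)\xi$.
Completing the square gives
\begin{equation}\label{square}
\dot\xi=F\xi+Bz,\qquad E_T(v)=\int_t^T\lan Rz,z\ran ds+\lan N\xi(T),\xi(T)\ran.
\end{equation}
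Call $\int\lan Rz,z\ran ds$ the {\it effort}. The least effort needed to reach
$y\in\HH_0$ at time $T$ is
\[
|y|_T^2=\lan W_T^{-1}y,y\ran,\qquad W_T=\int_0^{T-t}e^{Fr}Ge^{F^\top r}dr.
\]
Write $\HH_0=\HH_c\oplus\HH_+$ for the spectral decomposition of $F$ into its
imaginary and unstable parts, with projections $\Pi_c$ and $\Pi_+$. A {\it test
sequence} is a sequence $(T_k,y_k)$ in $[t+1,\infty)\times\HH_0$ such that
$T_k\to\infty$, $Ny_k$ is bounded, and, for some $\zeta\in\HH_+$,
\[
|\Pi_+\delta_k|+|\delta_k|_{T_k}\to0,\qquad\hbox{where }\delta_k=y_k-e^{FT_k}\zeta.
\]
This notion does not involve $x,b,q,\rho$.

\begin{theorem}\label{indef}
Let $Q$ and $S$ be arbitrary. A control $\bar u$ is overtaking optimal over $\Ul$ if
and only if \eqref{C} holds and $\bar u$ is an extremal whose costate satisfies
\begin{itemize}
\item[\rm(a)] $r(T):=\lan(N+W_T^{-1})^{-1}p(T),p(T)\ran$ is bounded on $[t+1,\infty)$;
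\item[\rm(b)] $\lan p(T_k),y_k\ran\to0$ for every test sequence.
\end{itemize}
\end{theorem}

We first describe the trajectories of finite effort. Part (ii) below is the finite
dimensional case of null controllability with vanishing energy; see \cite{PZ}.

\begin{lemma}\label{effort}
Let \eqref{C} hold.

{\rm(i)} For every $a\ge t$ there is $c_a\ge1$ such that any $y\in\HH_0$ can be
reached at any time $T\ge a+1$, by an input vanishing on $[t,a]$, with effort at most
$c_a|y|_T^2$.

{\rm(ii)} Any $y\in\HH_c$ can be steered to $0$ in finite time with arbitrarily small
effort. Moreover, $|e^{FT}y|_T\to0$ and $|y|_T\to0$.

{\rm(iii)} If $z\in L^2$, there is $\zeta\in\HH_+$ such that
$\delta(T)=\xi(T)-e^{FT}\zeta$ satisfies $|\Pi_+\delta(T)|+|\delta(T)|_T\to0$.

{\rm(iv)} For every test sequence there is $z\in L^2$ with $\xi(T_k)=y_k$ for
infinitely many $k$.
\end{lemma}

\begin{proof}
(i) The input of least effort satisfies $|\xi(a+1)|\le C_a|y|_T$, with $C_a$
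independent of $T$ and $y$. Replace it by $0$ on $[t,a]$, and steer to the same point
$\xi(a+1)$ on $[a,a+1]$ by \eqref{steer}.

(ii) Let $\Gamma_\tau=\int_0^\tau e^{-Fr}Ge^{-F^\top r}dr$. The least effort that
steers $y$ to $0$ in time $\tau$ is
$\lan\Gamma_\tau^{-1}y,y\ran=|e^{F\tau}y|^2_{t+\tau}$. The matrices $\Gamma_\tau^{-1}$
decrease, so $\psi_\tau=\Gamma_\tau^{-1}y$ has a limit $\psi$. For $\sigma\le\tau$ we
have $\lan\Gamma_\sigma\psi_\tau,\psi_\tau\ran\le\lan\psi_\tau,y\ran$. Hence
$\lan\Gamma_\sigma\psi,\psi\ran$ is bounded, and it increases with $\sigma$. As
$\Gamma_1>0$,
\[
|e^{-F^\top\sigma}\psi|^2\le c\lan(\Gamma_{\sigma+1}-\Gamma_\sigma)\psi,\psi\ran\to0.
\]
So $e^{-F^\top\sigma}\psi$ decays exponentially, while $e^{F\sigma}y$ grows at most
polynomially. Therefore $\lan\psi,y\ran=\lan e^{-F^\top\sigma}\psi,e^{F\sigma}y\ran$
is zero. Since $\HH_c$ is invariant, this proves the first two claims. The same
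argument with $-F$ in place of $F$ proves the third.

(iii) Put $\zeta=\int_t^\infty e^{-Fs}\Pi_+Bz(s)ds$. Let $z_\zeta$ be an input
supported in $[t,t+1]$ whose state is $e^{Fs}\zeta$ for $s\ge t+1$. Subtracting
$z_\zeta$, we may assume that $\zeta=0$. Then
\[
\Pi_+\xi(T)=-\int_T^\infty e^{F(T-s)}\Pi_+Bz(s)ds\to0.
\]
Let $T\ge a\ge t+1$. The point $e^{F(T-a)}\Pi_+\xi(a)$ can be reached by steering to
$\Pi_+\xi(a)$ on $[a-1,a]$ and then using no input. By variation of constants,
\[
|\xi(T)|_T\le|e^{F(T-a)}\Pi_c\xi(a)|_T+c|\Pi_+\xi(a)|
+\Big(\int_a^\infty\lan Rz,z\ran ds\Big)^{1/2}.
\]
Let $T\to\infty$, using (ii), and then let $a\to\infty$.

(iv) We concatenate excursions from the origin. Suppose that the $j$-th one starts at
time $a$. For large $k$, part (i) lets us reach $\delta_k$ at time $T_k$ with effort
at most $2^{-j}$. We then superpose an input steering $\Pi_+\delta_k$ to $0$, from
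\eqref{steer}, and an input steering $\Pi_c\delta_k$ to $0$, from (ii). For large
$k$, this return also takes effort at most $2^{-j}$. The concatenated input is in
$L^2$, and adding $z_\zeta$ gives the required $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indef}]
Let $\bar u$ be overtaking optimal, hence an extremal. We claim that for some $a\ge t$,
\begin{equation}\label{tail}
\inf\big\{J_T(\bar u+v)-J_T(\bar u)\bigm|T>a,\ v=0\hbox{ on }[t,a]\big\}>-\infty.
\end{equation}
Otherwise we concatenate variations, following the idea of
\cite[Proposition 4.1]{HYZ}. Suppose that $v$ has been defined on $[t,a_j]$, with
$\xi^v(a_j)=0$. Since \eqref{tail} fails for $a_j$, we can continue $v$ so that
$J_{T_j}(\bar u+v)-J_{T_j}(\bar u)\le-j$ at some $T_j>a_j$. We then steer $\xi^v$
back to $0$ at time $a_{j+1}=T_j+1$. The resulting $v\in\Ul$ contradicts \eqref{OO}.

If \eqref{C} failed, large multiples of a time translate of a variation with
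$E_T(v)<0$ would contradict \eqref{tail}. So \eqref{C} holds.

For $T\ge a+1$ let $y=(N+W_T^{-1})^{-1}p(T)$. Then
$r(T)=\lan p(T),y\ran=\lan Ny,y\ran+|y|_T^2$. Reach $y/c_a$ as in Lemma
\ref{effort}(i). By \eqref{key} and \eqref{square}, the cost difference is at most
$r(T)/c_a-2r(T)/c_a$. Thus \eqref{tail} and the continuity of $r$ give (a).

If (b) failed, there would be a test sequence with
$\inf_k|\lan p(T_k),y_k\ran|>0$. The variation from Lemma \ref{effort}(iv) has
$E_{T_k}(v)$ bounded along the subsequence on which $\xi(T_k)=y_k$. This contradicts
Lemma \ref{basic}(ii).

Conversely, assume the stated conditions. By the Cauchy--Schwarz inequality,
\[
\lan p(T),\xi(T)\ran^2\le r(T)\big(\lan N\xi(T),\xi(T)\ran+|\xi(T)|_T^2\big)
\le cE_T(v).
\]
Suppose that the right-hand side of \eqref{key} is at most $-\varepsilon<0$ along
some sequence $T_k\to\infty$. Then $E_{T_k}(v)$ is bounded. By \eqref{square},
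$z\in L^2$ and $N\xi(T_k)$ is bounded. By Lemma \ref{effort}(iii), $(T_k,\xi(T_k))$
is a test sequence. Now (b) and \eqref{C} give a contradiction.
\end{proof}

\begin{corollary}\label{Npos}
Suppose that \eqref{C} holds and $N>0$. An extremal is overtaking optimal over $\Ul$
if and only if $p$ is bounded and $\lan p(T),y\ran\to0$ for all $y\in\HH_c$.
\end{corollary}

\begin{proof}
Since $N\le N+W_T^{-1}\le N+W_{t+1}^{-1}$, condition (a) says that $p$ is bounded. In
a test sequence $y_k$ is bounded, which forces $\zeta=0$ and $\Pi_+y_k\to0$. So the
stated conditions imply (b). Conversely, by Lemma \ref{effort}(ii), $(T_k,y)$ is a
test sequence for every $y\in\HH_c$ and every $T_k\to\infty$.
\end{proof}

\begin{example}
Let $t=x=0$ and $\dot X=u$, with running cost $u^2+2Xu+2u$. Then
$J_T(u)=\int_0^Tu^2ds+X(T)^2+2X(T)$. The minimizers $u_T=-1/(1+T)$ tend to $0$, and
the zero control has regret $T/(1+T)$. On the other hand, $N=1$ and $F=0$. The
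extremals are the constants $u=\alpha$, with $p(s)=-1-\alpha-\alpha s$. No such $p$
tends to $0$, so no overtaking optimal control over $\Ul$ exists. Thus
\eqref{QSR} cannot be weakened to \eqref{C} in Theorem \ref{finite}.
\end{example}

\begin{example}
Let $t=0$, $x=0$, $b=0$, $B=R=I$, and
\[
A=F=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad
S=N=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q=NF+F^\top N.
\]
Put $p=(p_1,0)^\top$ with $p_1(s)=\sum_{k\ge1}(1-e^{k\pi}|s-\tau_k|)^+$, where
$\tau_k$ is specified below. Take $q=-\dot p-A^\top p$ and $\rho=-p$. Then $\bar u=0$
is an extremal with costate $p$, and $r(T)\le p_1(T)^2\le1$. The test sequences are
those of the form $y_k=e^{FT_k}\zeta+o(1)$ with bounded first coordinate. The first
coordinate of $e^{FT}\zeta$ is $|\zeta|e^T\cos(T+\phi)$ for some $\phi$.

If $\tau_k=k\pi$, then (b) fails for $\zeta=(0,1)^\top$ and
$T_k=k\pi+\frac12e^{-k\pi}$. If $\tau_k=k\pi+1/k$, then for each $\phi$ we have
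$|\cos(T+\phi)|\ge c/k$ on the support of the $k$-th peak, for large $k$. So a test
sequence with $\zeta\ne0$ eventually avoids the peaks, while one with $\zeta=0$ has
$y_k\to0$. Hence $\bar u$ is overtaking optimal in the second case and not in the
first. This is why (b) is not stated as a decay rate.
\end{example}

\section{Convex Control Constraints}

Let $U\subseteq\R^m$ be closed and convex, with $0\in U$, and let $P_U$ be the
nearest point projection onto $U$. We consider the class
\[
\sU_U=\{u\in\sU_0\mid u(s)\in U\hbox{ a.e.}\}
\]
under the following hypothesis, which does not require \eqref{QSR}.

\medskip

{\bf(H)} $A$ is stable on $\HH_0$, and
$\lim_{T\to\infty}E_T(v)\ge\delta\|v\|^2$ on $\sU_0$ for some $\delta>0$.

\medskip

Under (H), $\lim_TE_T(v)=\lan\Lambda v,v\ran_{L^2}$ for a bounded self-adjoint
operator $\Lambda\ge\delta I$. The assumptions of \cite[Theorem 6.1]{HYZ} make $A$
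stable and $\Lambda-I$ a strict contraction, so they imply (H).

Let $X^0$ be the state of the zero control, and put $q^0=q+QX^0$. As in
\cite[Section 6]{HYZ}, but without requiring absolute convergence, suppose that
\begin{equation}\label{eta}
\eta(s)=\lim_{T\to\infty}\int_s^T\Pi e^{A^\top(\tau-s)}q^0(\tau)d\tau
\end{equation}
exists for $s\ge t$. Then $\dot\eta=-\Pi(A^\top\eta+q^0)$ and
$\Pi e^{A^\top T}\eta(T)\to0$. Define
\[
h=\rho+SX^0+B^\top\eta,\qquad\omega_T(s)=B^\top e^{A^\top(T-s)}\eta(T).
\]
Note that $\omega_T\to0$ locally uniformly. Integration by parts gives
\begin{equation}\label{expand}
J_T(u)-J_T(0)=E_T(u)+2\int_t^T\lan h-\omega_T,u\ran ds.
\end{equation}
The candidate for optimality will be the solution $\bar u\in\sU_0$ of
\begin{equation}\label{VI}
\bar u=P_U(\bar u-d),\qquad d=h+\Lambda\bar u.
\end{equation}
Equivalently, for a.e.\ $s$, we have $\bar u(s)\in U$ and $\lan d(s),v\ran\ge0$ for
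all $v\in U-\bar u(s)$. For such a solution and $\kappa\ge1$, put
\begin{equation}\label{gamma}
\gamma(\kappa)=\limsup_{T\to\infty}\int_t^T\max_{v\in U-\bar u(s)}
\Big\{\lan\omega_T(s),v\ran-\kappa\big(\lan d(s),v\ran+|v|^2\big)\Big\}ds.
\end{equation}
The maximum is attained at
$v=P_U\big(\bar u+(\omega_T-\kappa d)/(2\kappa)\big)-\bar u$, which is square
integrable on $[t,T]$. It lies between $0$ and $|\omega_T|^2/(4\kappa)$. Hence
$\gamma(\kappa)$ does not change if the integration starts at any fixed later time.
Also, $\gamma$ is nonincreasing.

\begin{theorem}\label{convex}
Let {\rm(H)} hold and let the limit \eqref{eta} exist.

{\rm(i)} Equation \eqref{VI} has a solution in $\sU_0$ if and only if
$P_U(-h)\in\sU_0$. The solution is unique, and every overtaking optimal control over
$\sU_U$ solves \eqref{VI}.

{\rm(ii)} The solution of \eqref{VI} is overtaking optimal over $\sU_U$ if and only if
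\begin{equation}\label{gcond}
\gamma(1)<\infty\qquad\hbox{and}\qquad\lim_{\kappa\to\infty}\gamma(\kappa)=0.
\end{equation}
\end{theorem}

\begin{proof}
For $\bar u\in\sU_U$, let $\sC=\sU_U-\bar u$, $d=h+\Lambda\bar u$ and
$D_T(v)=\int_t^T\lan d-\omega_T,v\ran ds$. By \eqref{expand},
\[
J_T(\bar u+v)-J_T(\bar u)=\lan\Lambda v,v\ran_{L^2}+2D_T(v)+o(1),\qquad v\in\sC.
\]
Replace $v$ by $\mu v$ and let $\mu\downarrow0$. As in \cite[Theorem 4.2]{HYZ}, we
find that $\bar u$ is overtaking optimal if and only if
\begin{equation}\label{D}
\liminf_{T\to\infty}D_T(v)\ge0,\qquad\forall v\in\sC.
\end{equation}
If $v$ has compact support, then $D_T(v)\to\int_t^\infty\lan d,v\ran ds$.

(i) Suppose that \eqref{D} holds, and take
$v=[P_U(\bar u-d)-\bar u]{\bf1}_{[t,a]}\in\sC$. The projection inequality gives
$\lan d,v\ran\le-|v|^2$, so $v=0$. As $a$ is arbitrary, \eqref{VI} follows.

If \eqref{VI} holds, then $|\bar u-P_U(-h)|\le|\bar u-\Lambda\bar u|$, so
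$P_U(-h)\in\sU_0$. Conversely, let $u_0=P_U(-h)\in\sU_0$. Then
$u_0=P_U(u_0-\varepsilon(h+u_0))$ for every $\varepsilon>0$. Since $P_U$ is
$1$-Lipschitz, the map $u\mapsto P_U(u-\varepsilon(h+\Lambda u))$ sends $\sU_0$ into
itself. For small $\varepsilon$ it is a strict contraction, because
$I-\varepsilon\Lambda$ is one. Its fixed points are exactly the solutions of
\eqref{VI}.

(ii) {\it Sufficiency.} Let $v\in\sC$. Split $D_T(v)$ at a time $a$, and use
\eqref{gamma} on $[a,T]$. With $\kappa=1$ we get
\[
\liminf_{T\to\infty}D_T(v)\ge\int_t^a\lan d,v\ran ds-\gamma(1)-\|v\|^2.
\]
If $\int_t^\infty\lan d,v\ran ds=\infty$, letting $a\to\infty$ proves \eqref{D} for
this $v$. Otherwise we use
\[
\liminf_{T\to\infty}D_T(v)\ge-\gamma(\kappa)
-\kappa\int_a^\infty\big(\lan d,v\ran+|v|^2\big)ds,
\]
and let first $a\to\infty$ and then $\kappa\to\infty$.

{\it Necessity.} In each of two cases we construct times $T_0=t$ and
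$T_j\ge T_{j-1}+1$, and variations $v_j\in\sC$ supported in $[T_{j-1},T_j]$, with
$\sum\|v_j\|^2<\infty$. Then $v=\sum v_j$ belongs to $\sC$, and it will violate
\eqref{D}. Write $v_{<j}=v_1+\dots+v_{j-1}$.

Suppose that $\gamma(1)=\infty$. The number
$K_j=j+\sup_{T\ge T_{j-1}}|D_T(v_{<j})|$ is finite. Choose $T_j$, and $w\in\sC$
supported in $[T_{j-1},T_j]$, such that
\[
\beta:=-D_{T_j}(w)\ge2^jK_j^2+\|w\|^2.
\]
Put $v_j=(K_j/\beta)w\in\sC$. Then $\|v_j\|^2\le K_j^2/\beta\le2^{-j}$ and
$D_{T_j}(v)=D_{T_j}(v_{<j})-K_j\le-j$.

Suppose that $\lim\gamma(\kappa)>\varepsilon>0$. Write
$e(w)=\int_t^\infty(\lan d,w\ran+|w|^2)ds$. Choose a large $T_j$, and $w\in\sC$
supported in $[T_{j-1},T_j]$, such that
\[
\Big|\int_t^{T_j}\lan\omega_{T_j},v_{<j}\ran ds\Big|\le\frac\varepsilon4,\qquad
\beta:=\int_t^{T_j}\lan\omega_{T_j},w\ran ds\ge\varepsilon+2^{j+2}e(w).
\]
Put $v_j=(\varepsilon/\beta)w\in\sC$. Then
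$\|v_j\|^2\le e(v_j)\le(\varepsilon/\beta)e(w)\le2^{-j-2}\varepsilon$. Consequently,
\[
D_{T_j}(v)\le\sum_{i\le j}e(v_i)+\frac\varepsilon4-\varepsilon
\le-\frac\varepsilon2.\qedhere
\]
\end{proof}

\begin{corollary}\label{bounded}
Let {\rm(H)} hold.

{\rm(i)} If $\eta$ exists and is bounded, an overtaking optimal control over $\sU_U$
exists if and only if $P_U(-h)\in\sU_0$.

{\rm(ii)} An overtaking optimal control over $\sU_0$ exists if and only if the limit
\eqref{eta} exists, $\eta$ is bounded, and $h\in\sU_0$.
\end{corollary}

\begin{proof}
If $\eta$ is bounded, so is $\int_t^T|\omega_T|^2ds$, and $\gamma(\kappa)\le c/\kappa$.
This proves (i) and the sufficiency in (ii).

Let $\bar u$ be overtaking optimal over $\sU_0$, with costate $p$. By Lemma
\ref{basic}(ii), $\lan p(T),\xi^v(T)\ran\to0$ for all $v\in\sU_0$. The uniform
boundedness principle and \eqref{steer} on $[T-1,T]$ show that $p$ is bounded. Hence
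\[
p(s)-\int_s^\infty\Pi e^{A^\top(\tau-s)}
\big[Q\xi^{\bar u}(\tau)+S^\top\bar u(\tau)\big]d\tau
\]
is a bounded solution of $\dot\eta=-\Pi(A^\top\eta+q^0)$. By variation of constants
and stability, the limit \eqref{eta} exists and equals this function. Theorem
\ref{convex}(i) then gives $h\in\sU_0$.
\end{proof}

If $b_\Pi,q_\Pi\in L^1$ and $\rho_\Pi\in L^2$, then $\Pi X^0$ and $\eta$ belong to
$L^1\cap L^\infty$, and $h\in L^2$. Thus, under (H), part (ii) contains the existence
assertion of \cite[Theorem 3.2]{HYZ}, including indefinite weights.

Next, \cite[Theorem 5.5]{HYZ} gives non-existence when $B=I$, the direction of $q$ is
uniformly continuous, and $T^{-1}\int_0^T|q|ds\to\infty$. Under (H), the exact
threshold is as follows.

\begin{corollary}\label{amalgam}
Let {\rm(H)} hold, let $b=0$ and $\rho=0$, and let $B$ have rank $n$. Suppose that
$q=|q|\theta$, where $|\theta|=1$ and $\theta$ is uniformly continuous. An overtaking
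optimal control over $\sU_0$ exists if and only if
\[
\sum_{k\ge0}\Big(\int_k^{k+1}|q(s)|ds\Big)^2<\infty.
\]
\end{corollary}

\begin{proof}
Here $X^0$ decays exponentially and $B^\top$ is injective. By Corollary
\ref{bounded}(ii), existence means that
$\eta_0(s)=\int_s^\infty e^{A^\top(\tau-s)}q(\tau)d\tau$ converges and belongs to
$L^2\cap L^\infty$. If the series is finite, this follows from Young's inequality for
sequences.

Conversely, choose $\sigma\in(0,1)$ such that $\lan\theta(s),\theta(a)\ran\ge\frac12$
for $|s-a|\le\sigma$. Since $q=-\dot\eta_0-A^\top\eta_0$,
\[
f(a):=\int_a^{a+\sigma}|q|ds\le2\Big|\int_a^{a+\sigma}q\,ds\Big|
\le c\Big(|\eta_0(a)|+|\eta_0(a+\sigma)|+\int_a^{a+\sigma}|\eta_0|ds\Big).
\]
So $f\in L^2(t,\infty)$. It remains to note that
$\sigma\int_k^{k+1}|q|ds\le\int_{k-1}^{k+1}f(a)da$ for $k\ge t+1$.
\end{proof}

\begin{example}\label{ex5}
Let $\dot X=-X+u$, with running cost $X^2+u^2+2(1+s)^{-\beta}X$. By Corollary
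\ref{amalgam}, an overtaking optimal control over $\sU_0$ exists exactly when
$\beta>\frac12$. For $\frac12<\beta\le1$, the data satisfy the hypotheses of Theorem
5.2, Corollary 5.3 and Theorem 5.4 of \cite{HYZ}, each of which asserts
non-existence.
\end{example}

\begin{example}\label{ex6}
Let $t=x=0$, $\dot X=-2X+u$ and $U=[0,\infty)$, with running cost $X^2+u^2+2qX$.
Whenever $\eta\ge0$, the solution of \eqref{VI} is $\bar u=0$, and $d=\eta$.

For $q(s)=e^s$ we have $\eta(s)=e^s$ and $\omega_T\le d$ on $[0,T]$, so $\gamma=0$.
Thus $\bar u$ is overtaking optimal, although $\eta$ is unbounded.

Now take a smooth $\phi\ge0$ supported in $[-1,1]$, with $\phi(0)=1$, and put
\[
\eta(s)=\sum_{k\ge1}k\,\phi(s-3k),\qquad q=2\eta-\dot\eta.
\]
On $[3k-2,3k-1]$ we have $d=0$ and $\omega_{3k}\ge ke^{-4}$. Hence $\gamma(1)=\infty$,
and no overtaking optimal control over $\sU_U$ exists. Nevertheless, $\bar u=0$
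satisfies the hypotheses of \cite[Theorem 6.1]{HYZ}: in the notation used there,
$\widehat\rho_0=0$, $\widehat\rho_1=\eta$ and $\kappa=3/16$. The proof of that theorem
omits the term $\omega_T$ of \eqref{expand}, which is what \eqref{gcond} controls.
\end{example}

\section{Concluding Remarks}

For constant matrices with $R>0$, we have characterized overtaking optimality over
$\Ul$ with no further hypothesis. Over $\sU_0$ we have done so under either
\eqref{QSR} or (H). For pointwise convex constraints we have done so under (H) and
the convergence of \eqref{eta}. In each case the deciding quantity is the gain that a
competitor can collect at the horizon through the costate, and this may be harmless
for growing data and fatal for integrable data.

We have not treated singular $R$, indefinite weights over $\sU_0$ without (H), or
convex classes that are not defined by a pointwise constraint. Nor have we classified
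the weakly overtaking optimal controls when no overtaking optimal control exists.

\end{document}
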